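# A Square-Root Law for the Speed of Actor-Critics with Experience Replay

Claude

*Autonomous unpublished manuscript*

**Abstract**

An Actor-Critic with experience replay follows each action with $\nu$ adjustments of step-size $\beta$, computed from its $N$ latest transitions by truncated importance sampling. If the policy hardly moves while a transition stays in the database, replay multiplies the speed of learning by $\nu$. This paper asks what the speed is otherwise. We prove two non-asymptotic bounds of order $\sqrt{\nu\beta/N}$ on the distance that the policy can cover per action. We then determine the speed exactly for a lookup-table actor and a learned TD(0) critic, in the limit of a large database, small exploration noise and a fast critic. The policy obeys a differential equation in which each coordinate of the usual improvement direction passes through an explicit function, linear near zero and a square root at infinity. When states share parameters, the speed can instead saturate as $\nu$ grows, and the policy can run far past its optimum.

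*Key words:* reinforcement learning, experience replay, truncated importance sampling, delay differential equations

## 1. Introduction

Experience replay spends computation in order to save interaction with the environment. Wawrzyński (2009) combined it with Actor-Critics by weighting stored transitions with truncated density ratios. He bounded the resulting bias in terms of the distance between the current policy and the policies in the database. That distance vanishes together with the product $\nu\beta N$, and the algorithm then moves like its sequential counterpart, only $\nu$ times faster.

His experiments lie far from this regime. On the cart-pole task, 1000 replays per action with a step-size three times smaller gave a gain of about 20, and further replays gave nothing. On Half-Cheetah, going from 30 to 100 replays shortened learning from about six hours to about four, and no ceiling was found. The question of this paper is what law connects the intensity of replay with the speed of learning.

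Later theory concentrates on sufficient conditions for replay to work. Lin et al. (2025) show that reusing a fixed number of past batches leaves the limiting differential equation unchanged as the step-sizes vanish. Montenegro et al. (2025) obtain improved upper bounds on sample complexity. Zheng et al. (2026) bound the bias of plain and truncated ratios in terms of the age of the data and the size of the database. For a fixed behavior policy, Espeholt et al. (2018) identify the policy that a truncated critic evaluates, and Schmitt et al. (2020) show that the truncated gradient can favor a wrong action. These results do not determine the speed when the policy's own motion makes its database stale.

The closest model is that of Liu & Zou (2018). They describe Q-learning with replay by a differential equation with a memory window, and find that too large a memory slows learning down. On the empirical side, Fedus et al. (2020) study the age of replayed data, and Rybkin et al. (2025) fit power laws to data efficiency as a function of the number of updates per action. We know of no earlier derivation of such a law for importance-weighted replay.

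### 1.1. Contribution

- The policy is shown to cover a distance of order at most $\sqrt{\nu\beta/N}$ per action. Proposition 1 treats the full multistep algorithm with a Gaussian lookup-table actor and any bounded critic. Proposition 2 treats general actors, including neural networks, under averaged one-step updates with stored temporal differences.

- The main result, Proposition 6, gives the exact limiting speed for every value of $\nu\beta N/\sigma$, where $\sigma$ is the standard deviation of the actions. If $h_s$ is the on-policy improvement direction in state $s$, the mean action in that state moves per time step by
$$
\frac{\sigma}{N}\,\Phi\!\left(\frac{\nu\beta N}{\sigma}\,h_s\right)\qquad\text{instead of}\qquad \nu\beta h_s .
$$
The function $\Phi$ depends only on the truncation level $b$. It satisfies $\Phi(y)\sim y$ as $y\to0$ and $\Phi(y)\sim\sqrt{C_b\,y}$ as $y\to\infty$, with an explicit constant $C_b$.

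- With a parameter shared by two states, the speed can saturate (Proposition 7), and the policy can pass its optimum and become worse than it was at the start (Proposition 8).

Section 2 fixes the algorithm. Section 3 proves the bounds, Section 4 derives the exact law, and Section 5 treats shared parameters.

## 2. Problem Formulation

An agent in a Markov Decision Process (MDP) observes a state $s_t$, draws an action $a_t\sim\pi(\cdot\,;s_t,\theta_t)$, receives a reward $r_t$ and moves to $s_{t+1}$. The discount factor is $\gamma\in(0,1)$. For the current policy vector $\theta$ and the current critic $V$, let
$$
w_i(\theta)=\frac{\pi(a_i;s_i,\theta)}{\pi(a_i;s_i,\theta_i)},\qquad d_i=r_i+\gamma V(s_{i+1})-V(s_i).
$$
We study Algorithm 4 of Wawrzyński (2009), with parameters $b>1$ and $\alpha,\rho\in[0,1)$. We stop its inner sum at the newest stored transition.

> **Algorithm 1.** At each time $t$:
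>
> 1. Draw and execute $a_t$. Store the transition and keep the $N$ latest ones.
> 2. Repeat $\nu$ times:
>    - Draw $i$ uniformly from the database, and $K$ with $P(K=k)=(1-\rho)\rho^k$.
>    - Compute $S=\sum_{k=0}^{\min\{K,\,t-i\}}\alpha^k d_{i+k}\min\{\prod_{j=0}^k w_{i+j}(\theta),\,b\}$.
>    - Add $\beta S\,\nabla_\theta\ln\pi(a_i;s_i,\theta)$ to $\theta$.
>    - Add $\beta^{v}S\,\nabla V(s_i)$ to the parameters of the critic.

Unless stated otherwise, the policy is normal on $\Re^m$ with mean $\bar a_\theta(s)$ and covariance $\sigma^2I$. Put
$$
\zeta_i=\frac{a_i-\bar a_{\theta_i}(s_i)}{\sigma},\qquad
\xi_i=\frac{a_i-\bar a_{\theta}(s_i)}{\sigma},\qquad\text{so that}\qquad
w_i(\theta)=e^{(|\zeta_i|^2-|\xi_i|^2)/2}. \tag{1}
$$
The $\zeta_i$ are independent standard normal vectors. The actor is a *lookup table* if each state has its own mean, $\bar a_\theta(s)=\theta(s)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

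## 3. Bounds for the Speed of Learning

A stored transition pushes the policy only while its action remains likely. A policy that moves at speed $v$ is therefore pushed by about $1/v$ transitions, each replayed $\nu/N$ times per step. This suggests that $v^2$ is proportional to $\nu\beta/N$. We prove two upper bounds of this form.

### 3.1. Lookup-Table Actors

Here $\nu_t$, $\beta_t$ and the size $N_t\le t$ of the database may be any deterministic sequences. The MDP and the training of the critic are arbitrary.

**Proposition 1.** *Let the actor be a lookup table. Suppose that all computed temporal differences satisfy $|d_i|\le D$, and that $B\beta_t\le1$, where $B=9bD/((1-\alpha)\sigma^2)$. There is an absolute constant $c$ such that, for all $s$ and $T$,*
$$
E|\theta_{T+1}(s)-\theta_1(s)|\le \frac{c\,m\sqrt b}{(1-\alpha)^{5/2}}\left(DT\sum_{t=1}^T\frac{\nu_t\beta_t}{N_t}\right)^{1/2}.
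$$

*Proof:* Fix $s$. Let $R=|\theta(s)-\theta_1(s)|/\sigma$, and let $R_i$ be the value of $R$ when $a_i$ was drawn.

We first bound the effect of replaying transition $i$ at time $t$. Define
$$
Z_k^2=\sum_{j=0}^k|\zeta_{i+j}|^2,\quad X_k^2=\sum_{j=0}^k|\xi_{i+j}|^2,\quad
Y=\max_{0\le k\le t-i}\frac{1+Z_k}{k+1},\quad L=L_{i,t}=\left\lceil\frac{4Y}{1-\alpha}\right\rceil .
$$
The replay changes $\theta(s)$ only if $s_i=s$. In that case $|\xi_i-\zeta_i|\ge|R-R_i|$, so $y_k=(X_k-Z_k)_+$ satisfies
$$
y_k\ge|R-R_i|-2Z_k\ge|R-R_i|-2Y(k+1).
$$
By (1), and because $e^{-y_k}\le e^{-y_k/L}$,
$$
\begin{aligned}
|\xi_i|\min\Big\{\prod_{j\le k}w_{i+j},b\Big\}&\le b(Z_k+y_k)e^{-y_k^2/2}\le3b(1+Z_k)e^{-y_k}\\
&\le 3bY(k+1)\,e^{(1-\alpha)(k+1)/2}\,e^{-|R-R_i|/L}.
\end{aligned}
$$
Since $\alpha\le e^{-(1-\alpha)}$, we have $\sum_k\alpha^k(k+1)e^{(1-\alpha)(k+1)/2}\le11(1-\alpha)^{-2}$. Hence the replay changes $R$ by at most
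$$
J_i=B\beta_tL\,e^{-|R-R_i|/L}\le L .
$$

Next we introduce a potential:
$$
u_t(y)=\sum_{i\le t}L_{i,t}^3\,e^{-|y-R_i|/L_{i,t}},\qquad \Psi_t(R)=\int_0^R\frac{dy}{u_t(y)} .
$$
Each $L_{i,t}$ is nondecreasing in $t$. So $u_t$ is nondecreasing in $t$, and the arrival of data cannot increase $\Psi$.

Let $u_t^{L}$ be the part of $u_t$ that comes from indices with $L_{i,t}=L$. On $[R,R+L]$ we have $u_t\ge u_t^L(R)/e$. Replaying such an index therefore increases $\Psi$ by at most $eJ_i/u_t^L(R)$. These bounds add up to $eB\beta_t/L^2$ over the indices with a given $L$, and to less than $5B\beta_t$ over all indices. As $i$ is uniform on $N_t$ indices,
$$
E\,\Psi_T(R_{T+1})\le5B\sum_{t\le T}\nu_t\beta_t/N_t .
$$

By the Cauchy–Schwarz inequality,
$$
R^2\le\Psi_T(R)\int_0^Ru_T(y)\,dy\le2\Psi_T(R)\sum_{i\le T}L_{i,T}^4 .
$$
Moreover, $EY^4\le\sum_{k\ge0}E(1+Z_k)^4/(k+1)^4=O(m^2)$, so $EL_{i,T}^4=O(m^2(1-\alpha)^{-4})$. Taking square roots and applying the Cauchy–Schwarz inequality to the expectation completes the proof. ■

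For constant parameters, with replay starting once the database is full, the bound is $O(T\sqrt{\nu\beta/N})$. If nothing is ever discarded, so that $N_t=t$, it is $O(\sqrt{\nu\beta\,T\ln T})$. In that case no fixed intensity sustains a positive speed.

### 3.2. General Actors

For general actors we simplify the algorithm. Let $\rho=0$, and let each $d_i$ keep the value it had when it was stored. Start learning when the database is full, and replace the $\nu$ random replays by their average, run for one unit of time:
$$
\dot\theta=\frac{\nu\beta}{N}\sum_{i=t-N+1}^{t}d_i\min\{w_i(\theta),b\}\,\nabla_\theta\ln\pi(a_i;s_i,\theta). \tag{2}
$$
Let $H(w)=\int_0^w\min\{1,b/y\}\,dy$. The use of this function as a primitive of the truncated update is known; see Le Roux et al. (2025).

**Proposition 2.** *Let $\pi$ be any positive policy for which $\nabla_\theta\ln\pi$ is locally Lipschitz in $\theta$ and $w_i^*=\sup_\theta w_i(\theta)$ is finite. For $1<b\le\infty$, the solution of (2) satisfies*
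$$
\sum_{t\le T}|\theta_{t+1}-\theta_t|^2\le\frac{\nu\beta}{N}\sum_{i\le T}|d_i|\,H(w_i^*).
$$

*Proof:* The $i$-th term of the sum in (2) is the gradient of $d_iH(w_i(\theta))$. Therefore
$$
|\dot\theta|^2=\frac{\nu\beta}{N}\sum_{i=t-N+1}^t d_i\,\frac{d}{d\tau}H(w_i(\theta(\tau))).
$$
Integrate up to the end of step $T$. Transition $i$ contributes over a single interval, during which $H(w_i)$ stays in $[0,H(w_i^*)]$. This bounds $\int|\dot\theta|^2$ by the stated right-hand side, and also rules out blow-up. Finally, $|\theta_{t+1}-\theta_t|^2$ is at most the integral of $|\dot\theta|^2$ over step $t$. ■

For a normal policy we have $w_i^*\le e^{|\zeta_i|^2/2}$, and $H(w)\le1+b\ln w$ for $w\ge1$. If $|d_i|\le D$, it follows that
$$
E|\theta_{T+1}-\theta_1|\le T\sqrt{D\,(1+bm/2)\,\nu\beta/N},
$$
whatever the size of the network that computes the mean.

Removing the truncation does not restore a linear law. With probability tending to one as $T\to\infty$, all $|\zeta_i|^2$ with $i\le T$ are below $4\ln T$. The integral of $e^{|\zeta|^2/2}$ against the normal density over this ball is $O((\ln T)^{m/2})$. For $b=\infty$ the displacement is therefore $O(T\sqrt{\nu\beta/N}\,(\ln T)^{m/4})$ in probability.

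## 4. The Exact Speed

We return to Algorithm 1 with random replays and a learned critic. Sections 4 and 5 use the following assumptions.

1. The state space is finite, the actions are real, and the rewards are bounded. The mean reward $r(s,a)$ and the probabilities $P(s'|s,a)$ have bounded first and second derivatives in $a$, and $P(s'|s,a)\ge p_0>0$.
2. The actor is linear, $\bar a_\theta(s)=\phi_s^T\theta$. The critic is a lookup table, and $\rho=0$.
3. Before time 1 the database is filled by $N$ steps of the policy $\theta^0$. The initial critic is within $O(\sigma)$ of the value function of that policy.

Let $P^\theta$, $\mu(\theta)$, $V^\theta$ and $Q^\theta$ be the transition matrix, stationary distribution and value functions of the *deterministic* policy $a=\phi_s^T\theta$. Put
$$
g_s(\theta)=\partial_aQ^\theta(s,\phi_s^T\theta),\qquad h_s(\theta)=\mu_s(\theta)g_s(\theta).
$$
All these functions are bounded and Lipschitz in $\theta$. The stationary distribution $\mu^\sigma(\theta)$ and the value function of the normal policy differ from $\mu(\theta)$ and $V^\theta$ by $O(\sigma)$. The vector $\sum_s\phi_sh_s$ is the small-noise limit of the on-policy improvement direction; compare Silver et al. (2014).

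We measure the intensity of replay by
$$
\Lambda=\nu\beta N/\sigma,\qquad \Gamma=\nu\beta^vN .
$$
With $\Lambda>0$ arbitrary and fixed, we first let $N\to\infty$, and then take $\sigma$ small and $\Gamma$ large. The integer $\nu\ge1$ may depend on $N$ in any way.

### 4.1. The Speed Function

Let $p$ be the standard normal density. Suppose that the mean action in a state has moved by $\sigma\delta$ since an action was drawn there. The density of $\xi$, multiplied by the truncated ratio, is then
$$
\omega(\xi,\delta)=\min\{p(\xi),\,b\,p(\xi+\delta)\}.
$$
For $\delta>0$, the second term is the smaller one exactly when $z=\xi+\delta$ exceeds $z_0(\delta)=(\ln b)/\delta+\delta/2$. Hence
$$
\partial_\delta\omega=-b\,z\,p(z)\ \text{ for } z>z_0(\delta),\qquad \partial_\delta\omega=0\ \text{ for } z<z_0(\delta). \tag{3}
$$
In particular, $\omega$ is nonincreasing in $\delta\ge0$. Also, $\omega(\xi,-\delta)=\omega(-\xi,\delta)$.

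A continuous function $\delta(u)$, $u\in[0,1]$, will describe the displacement relative to data of age $uN$. For $j=0,1,2$ define
$$
W_j[\delta]=\int_0^1\!\!\int\xi^j\,\omega(\xi,\delta(u))\,d\xi\,du ,
$$
and let
$$
F[\delta]=W_2-\frac{W_1^2}{W_0}=\min_{e\in\Re}\int_0^1\!\!\int(\xi-e)^2\,\omega(\xi,\delta(u))\,d\xi\,du .
$$
We have $|W_j|\le1$ and $0<F[\delta]=F[-\delta]\le F[0]=1$. On bounded sets of functions $\delta$, the functionals $W_j$ and $F$ are Lipschitz, and $W_0$ and $F$ are bounded away from zero. The formula with the minimum and (3) give the key property:
$$
0\le\delta\le\tilde\delta\quad\Longrightarrow\quad F[\delta]\ge F[\tilde\delta]. \tag{4}
$$

For $v\ge0$ let $f(v)=F[u\mapsto vu]$. This function is continuous, positive and nonincreasing, with $f(0)=1$. Thus $v/f(v)$ increases with slope at least one. We define $\Phi$ as its inverse,
$$
v=\Phi(y)\iff v=y\,f(v)\qquad(y\ge0), \tag{5}
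$$
and put $\Phi(-y)=-\Phi(y)$. The function $\Phi$ is 1-Lipschitz, and $\Phi(y)\sim y$ as $y\to0$.

To find its growth, set
$$
\ell=\sqrt{\xi^2+2\ln b},\qquad \chi(\xi)=\ell+\frac1{p(\ell)}\int_\ell^\infty p(z)\,dz .
$$
Since $b\,p(\ell)=p(\xi)$, we get $\int_0^\infty\omega(\xi,\delta)\,d\delta=p(\xi)(\chi(\xi)-\xi)$. The moments of orders $0,1,2$ of this function are $E\chi(\xi)$, $-1$ and $E[\xi^2\chi(\xi)]$, where $\xi$ is standard normal. Therefore $vf(v)=\min_e\int_0^v\!\int(\xi-e)^2\omega\,d\xi\,d\delta$ increases to
$$
C_b=E[\xi^2\chi(\xi)]-\frac1{E\chi(\xi)} .
$$
By (5), $v^2=y\cdot vf(v)$, and so
$$
\Phi(y)\le\min\{y,\sqrt{C_by}\}\ \ (y\ge0),\qquad \Phi(y)\sim\sqrt{C_by}\ \ (y\to\infty). \tag{6}
$$
The constant $C_b$ is about 2 for $b=2$, and $C_b\sim\sqrt{2\ln b}$ as $b\to\infty$.

### 4.2. Large Databases

Let $\tau=t/N$, and let $\theta(\tau)=\theta^0$ for $\tau\le0$. Write
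$$
\delta_{s,\tau}(u)=\phi_s^T\big(\theta(\tau)-\theta(\tau-u)\big)/\sigma ,
$$
$$
A_s(\xi)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')-V(s)\quad\text{at } a=\phi_s^T\theta+\sigma\xi .
$$

**Proposition 3.** *Fix $\sigma,\Lambda,\Gamma$. As $N\to\infty$, the iterates of Algorithm 1 converge in probability, uniformly on bounded intervals of $\tau$, to the solution of*
$$
\begin{aligned}
\dot\theta&=\Lambda\sum_s\phi_s\int_0^1\mu_s^\sigma(\theta(\tau-u))\int\xi A_s(\xi)\,\omega(\xi,\delta_{s,\tau}(u))\,d\xi\,du,\\
\dot V(s)&=\Gamma\int_0^1\mu_s^\sigma(\theta(\tau-u))\int A_s(\xi)\,\omega(\xi,\delta_{s,\tau}(u))\,d\xi\,du .
\end{aligned}\tag{7}
$$

*Proof:* For large $N$ we have $b\beta^v\le1$. Each adjustment then replaces $V(s_i)$ by a convex combination of $V(s_i)$ and $r_i+\gamma V(s_{i+1})$. So $V$ stays in a fixed cube, which is also invariant for (7).

Put $z=(\theta,V)$, and let $\mathbf 1_s$ be the unit vector of state $s$. Replaying $i$ adds $G_i(z)/(\nu N)$ to $z$, where
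$$
G_i(z)=\min\{w_i(\theta),b\}\,d_i\,\big(\Lambda\phi_{s_i}\xi_i,\ \Gamma\mathbf 1_{s_i}\big).
$$
By (1), the size of $G_i$ and its Lipschitz constant in $z$ are at most $C(1+\zeta_i^2)$. For fixed $z$, let $G(z,\theta_i,s_i)$ be its expectation given the history before $a_i$ is drawn. Let $\bar G(z,\theta')=\sum_s\mu^\sigma_s(\theta')G(z,\theta',s)$. Both functions are bounded and Lipschitz. Equation (7) reads $\dot z=\int_0^1\bar G(z(\tau),\theta(\tau-u))\,du$, and it has a unique solution.

Consider $O(N)$ time steps. The random choice of indices contributes a martingale with variance $O(1/(\nu N))$, which vanishes uniformly by Doob's inequality. With probability tending to one, $N^{-1}\sum_i(1+\zeta_i^2)$ is bounded by a constant. Consequently $z$ stays in a fixed compact set, and it changes by $o(1)$ within any single time step.

It remains to average over the data, for which we use the Poisson equation (Benveniste et al., 1990). Fix $z$. Let $P_{\theta'}$ be the transition matrix of the normal policy $\theta'$. Since $P\ge p_0$, the function
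$$
U(\theta',\cdot)=\sum_{k\ge0}P_{\theta'}^k\big(G(z,\theta',\cdot)-\bar G(z,\theta')\big)
$$
is bounded and Lipschitz in $\theta'$. The difference $G_i(z)-\bar G(z,\theta_i)$ is a martingale difference of bounded variance plus $U(\theta_i,s_i)-U(\theta_i,s_{i+1})$. The latter terms telescope up to $O(1+\sum_i|\theta_{i+1}-\theta_i|)$, which has bounded expectation. Therefore
$$
\max_n\frac1N\Big|\sum_{i\le n}\big(G_i(z)-\bar G(z,\theta_i)\big)\Big|\to0\quad\text{in probability}.
$$
A finite net and the Lipschitz bounds make this convergence uniform in $z$ on the compact set. It thus applies to the current iterate, although that iterate depends on the data. The iterates satisfy the integral form of (7) up to a uniformly vanishing error, and Gronwall's inequality completes the proof. ■

### 4.3. Small Noise and a Fast Critic

Let $x=(\theta-\theta^0)/\sigma$. The next proposition eliminates the critic from (7).

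**Proposition 4.** *For all sufficiently small $\sigma$ and sufficiently large $\Gamma$, the solution of (7) satisfies $|\dot x|\le C$ and*
$$
\dot x(\tau)=\Lambda\sum_s\phi_s\,h_s(\theta(\tau))\,F[\delta_{s,\tau}]+O\big(\sigma+\Gamma^{-1}+e^{-c\Gamma\tau}\big) \tag{8}
$$
*for all $\tau\ge0$. The constants, including $c>0$, do not depend on $\sigma$, $\Gamma$ or $\tau$.*

*Proof:* Let $\mathcal E=(V-V^\theta)/\sigma$ and $e=(\gamma P^\theta-I)\mathcal E$. By assumption 3, $\mathcal E(0)$ is bounded. Since $V^\theta(s)=Q^\theta(s,\phi_s^T\theta)$, Taylor's formula gives $|A_s(\xi)|/\sigma\le C|\xi|+2\|\mathcal E\|$ and
$$
A_s(\xi)/\sigma=g_s\xi+e_s+O\big(\sigma\xi^2+\sigma|\xi|\,\|\mathcal E\|\big).
$$

Fix a large $M$ and consider times up to the first at which $\|\mathcal E\|=M$. There $|\dot x|\le C(1+M)$ with $C$ independent of $M$, and $\mu^\sigma(\theta(\tau-u))=\mu(\theta(\tau))+O_M(\sigma)$. Writing $W_j^s=W_j[\delta_{s,\tau}]$, we obtain
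$$
\dot x=\Lambda\sum_s\phi_s\mu_s\,(g_sW_2^s+e_sW_1^s)+O_M(\sigma), \tag{9}
$$
$$
\dot{\mathcal E}_s=\Gamma\mu_s\,(g_sW_1^s+e_sW_0^s)+O_M(1+\Gamma\sigma). \tag{10}
$$

Since $|\delta_{s,\tau}(u)|\le C(1+M)u$, we have $W_0^s\ge c/(1+M)$. By the Cauchy–Schwarz inequality,
$$
|W_1^s|/W_0^s\le(W_2^s/W_0^s)^{1/2}\le C\sqrt{1+M}.
$$
The leading term of (10) vanishes at
$$
\mathcal E^*=(I-\gamma P^\theta)^{-1}\big(g_sW_1^s/W_0^s\big)_s .
$$
This vector satisfies $\|\mathcal E^*\|\le C\sqrt{1+M}$ and $\mathcal E^*(0)=0$, and it is Lipschitz in $\tau$ with constant $O_M(1)$.

For $\Delta=\mathcal E-\mathcal E^*$, equation (10) gives, almost everywhere,
$$
\dot\Delta_s=\Gamma\mu_sW_0^s\,(\gamma P^\theta\Delta-\Delta)_s+O_M(1+\Gamma\sigma).
$$
Considering a coordinate of largest absolute value yields $\frac{d}{d\tau}\|\Delta\|\le-c_M\Gamma\|\Delta\|+O_M(1+\Gamma\sigma)$. Hence
$$
\|\Delta(\tau)\|\le\|\mathcal E(0)\|e^{-c_M\Gamma\tau}+O_M(\sigma+\Gamma^{-1}).
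$$
Choose $M>C\sqrt{1+M}+\|\mathcal E(0)\|+1$. For small $\sigma$ and large $\Gamma$, the level $M$ is then never reached. Substituting $e_s=-g_sW_1^s/W_0^s+O(\|\Delta\|)$ into (9) gives (8). ■

### 4.4. The Law of Motion

For a lookup-table actor, (8) consists of scalar delay equations coupled only through the slowly varying numbers $h_s$. Such an equation has the same speed whatever its initial history. The argument is of the comparison type familiar from monotone systems (Smith, 1995).

**Proposition 5.** *Let $T\ge1$, $0<\varepsilon\le1$ and $|y|\le L$. Let $x$ be a real function that is $L$-Lipschitz on $[-1,T]$ and continuously differentiable on $[0,T]$. If*
$$
\big|\dot x(\tau)-y\,F[x(\tau)-x(\tau-\cdot)]\big|\le\varepsilon\qquad(0\le\tau\le T),
$$
*then $|x(T)-x(0)-\Phi(y)T|\le C(1+\varepsilon T)$, where $C$ depends only on $L$ and $b$.*

*Proof:* By symmetry we may assume $y\ge0$. Put $v=\Phi(y)$ and $\tilde x(\tau)=x(\tau)+\varepsilon\tau$. Since $F\ge0$, the function $\tilde x$ is nondecreasing on $[0,T]$. Since $F$ is Lipschitz on bounded sets, $\tilde x$ satisfies the same equation with an error of at most $\varepsilon'=C\varepsilon$.

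Suppose that $\tilde x(\tau)-(v+2\varepsilon')\tau$ attains its maximum over $[0,T]$ at some $\tau>1$. Then $\dot{\tilde x}(\tau)\ge v+2\varepsilon'$, and $\tilde x(\tau)-\tilde x(\tau-u)\ge vu$ for $u\in[0,1]$. By (4) and (5), the second fact gives $\dot{\tilde x}(\tau)\le yf(v)+\varepsilon'=v+\varepsilon'$, a contradiction.

Suppose that $\tilde x(\tau)-(v-2\varepsilon')\tau$ attains its minimum at some $\tau>1$. Then $\dot{\tilde x}(\tau)\le v-2\varepsilon'$, and $0\le\tilde x(\tau)-\tilde x(\tau-u)\le vu$. Now (4) and (5) give $\dot{\tilde x}(\tau)\ge v-\varepsilon'$, again a contradiction.

Both extrema are thus attained in $[0,1]$, and the claim follows. ■

We can now prove the main result.

**Proposition 6.** *Let assumptions 1–3 hold with a lookup-table actor. Fix any $\Lambda>0$, and let $\vartheta$ solve*
$$
\dot\vartheta_s=\Phi\big(\Lambda h_s(\vartheta)\big)\quad\text{for all } s,\qquad \vartheta(0)=\theta^0. \tag{11}
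$$
*For each $t_0$ there is a constant $C$ such that, for all sufficiently small $\sigma$ and sufficiently large $\Gamma$, the iterates of Algorithm 1 satisfy*
$$
\lim_{N\to\infty}P\left(\max_{1\le t\le Nt_0/\sigma}\big\|\theta_t-\vartheta(\sigma t/N)\big\|\le C\big(\sqrt\sigma+\Gamma^{-1}\big)\right)=1 .
$$

*Proof:* By Proposition 3 it suffices to prove the bound for the solution of (7). Divide the $\tau$-axis into intervals of length $T=\sigma^{-1/2}$. By Proposition 4, $\theta$ and $h_s(\theta)$ vary by $O(\sqrt\sigma)$ on each of them.

On every interval except the first, (8) lets us apply Proposition 5 to each coordinate of $x$, with $\varepsilon=O(\sqrt\sigma+\Gamma^{-1})$. For $j\ge1$ and each coordinate $s$ this gives
$$
\theta_s((j+1)T)-\theta_s(jT)=\sqrt\sigma\,\Big[\Phi\big(\Lambda h_s(\theta(jT))\big)+O\big(\sqrt\sigma+\Gamma^{-1}\big)\Big].
$$
This is a perturbed Euler scheme for (11) with step $\sqrt\sigma$ and initial error $O(\sqrt\sigma)$. The right-hand side of (11) is bounded and Lipschitz, so the discrete Gronwall inequality completes the proof. ■

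Equation (11) has the same rest points as the on-policy equation $\dot\vartheta=\Lambda h(\vartheta)$. It also never decreases the value of any state, because $\frac{d}{dt}V^\vartheta=(I-\gamma P^\vartheta)^{-1}(g_s\dot\vartheta_s)_s\ge0$. Its speed, however, is different. By (6), the displacement per action in state $s$ is asymptotically
$$
\nu\beta|h_s|\ \text{ as }\Lambda|h_s|\to0,\qquad\quad
\sqrt{C_b\,\sigma\,\nu\beta\,|h_s|/N}\ \text{ as }\Lambda|h_s|\to\infty. \tag{12}
$$

## 5. Shared Parameters

When one parameter serves several states, their data become stale at different rates. Both examples below have a scalar $\theta$ with $\theta^0=0$, and two states. The next state is uniform and independent of the action, so $h_s=\frac12\partial_ar(s,\phi_s\theta)$.

### 5.1. Saturation

**Proposition 7.** *For each $b>1$ there are a problem of this kind, with $\phi_1=1$, $\phi_2=2$ and a positive on-policy direction at $\theta^0$, and a number $v_0<\infty$, with the following property. For every $\Lambda>0$, as $\sigma\to0$ and $\Gamma\to\infty$, the function $\theta(\tau)/\sigma$ from (7) converges uniformly on bounded intervals to a function $x$ satisfying*
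$$
v\tau\le x(\tau)\le v(\tau+1)\qquad(\tau\ge0).
$$
*The speed $v=v(\Lambda)$ is positive and increases to $v_0$ as $\Lambda\to\infty$.*

*Proof:* Take $r(1,a)=-2q\sin a$ and $r(2,a)=\sin a$, with $q\in(0,1)$ to be chosen. The on-policy direction at zero is $1-q>0$. By (8) and Gronwall's inequality, the limit $x$ solves
$$
\dot x(\tau)=\Lambda\hat F[x(\tau)-x(\tau-\cdot)],\qquad \hat F[\delta]=F[2\delta]-qF[\delta],\qquad x=0\text{ on }[-1,0]. \tag{13}
$$

We first show that $\hat F$ is monotone near zero. By (3), the derivative of $F$ at $\delta\ge0$ in a direction $\eta\ge0$ is $-\int_0^1\eta(u)\,I(\delta(u),e)\,du$, where $e=W_1/W_0$ and
$$
I(\delta,e)=b\int_{z_0(\delta)}^\infty(z-\delta-e)^2\,z\,p(z)\,dz,\qquad I(0,e)=0 .
$$
For small displacements we have $|e|\le1$, and $(z-\delta-e)^2$ lies between $z^2/4$ and $4z^2$ on the range of integration. As $\delta\to0$, we have $z_0(\delta)\to\infty$ and $z_0(2\delta)/z_0(\delta)\to1/2$. Hence $I(2\delta,e')/I(\delta,e)\to\infty$, uniformly in $|e|,|e'|\le1$. So there is a $\delta_*>0$, independent of $q$, such that $\hat F$ is nonincreasing on functions with values in $[0,\delta_*]$. The same formula shows that $f(v)$ and $f(2v)-qf(v)$ are strictly decreasing on $[0,\delta_*]$.

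Set $v_0=\delta_*/2$ and $q=f(2v_0)/f(v_0)$. The equation $v=\Lambda(f(2v)-qf(v))$ has a unique root in $(0,v_0)$, and this root increases to $v_0$ with $\Lambda$.

Now clip the argument of $\hat F$ in (13) to $[0,\delta_*]$. The clipped equation preserves the order of solutions. Indeed, suppose $x\le\tilde x$ on $[-1,0]$, and let $\varepsilon>0$. At a first zero of $x-\tilde x-\varepsilon(\tau+2)$, the backward increments of $x$ dominate those of $\tilde x$. This gives $\dot x\le\dot{\tilde x}$, which is impossible at such a zero.

The functions $v\tau$ and $v(\tau+1)$ are solutions that enclose the initial history, so they enclose $x$. In particular $x\ge0$, and comparing $x$ with its forward shifts shows that it is nondecreasing. Its backward increments therefore lie in $[0,2v]\subset[0,\delta_*]$. The clipping is never active, and $x$ is the solution of (13). ■

### 5.2. Overshooting

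**Proposition 8.** *For each $b>1$ and $\Lambda>0$ there is a problem of this kind with the following properties. The average reward of the deterministic policy is concave on $[0,3]$, has its maximum at $\theta=1+1/\sqrt3$, and is smaller at $3$ than at $0$. Nevertheless, for all sufficiently small $\sigma$ and sufficiently large $\Gamma$, the solution of (7) reaches $\theta=3$.*

*Proof:* Let $y=\Lambda/2$ and $c_0=\inf\{F[\delta]:\|\delta\|\le2y\}>0$. Since $f(v)\le C_b/v$, we can choose $L$ with $f(Lyc_0/2)\le c_0/48$. Take $\phi_1=1$, $\phi_2=L$, and rewards satisfying assumption 1 with
$$
r(1,a)=a,\qquad r(2,La)=-(a-1)_+^3\qquad(-1\le a\le4).
$$
The average reward is $(\theta-(\theta-1)_+^3)/2$, which has the stated shape.

For $\tau\ge1$, as long as $\theta\in[-1,3]$, equation (8) reads
$$
\dot x=y\big(F[\delta]-3(\theta-1)_+^2F[L\delta]\big)+o(1),\qquad \delta=x(\tau)-x(\tau-\cdot),
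$$
where $o(1)$ is uniform in $\tau$ as $\sigma\to0$ and $\Gamma\to\infty$. For $\tau\le3$ we have $\theta=O(\sigma)$. Thus $|\dot x|<2y$ on $[1,3]$, and $\dot x\in(yc_0/2,\,2y)$ on $[2,3]$.

Suppose that $\dot x$ later reaches an endpoint of this interval while $\theta\le3$. At the first such time, $F[\delta]\ge c_0$, and (4) gives $F[L\delta]\le c_0/48$. Therefore $3yc_0/4-o(1)\le\dot x\le y+o(1)$, a contradiction. So $\dot x>yc_0/2$ until $\theta$ reaches 3. ■

### 5.3. Discussion

Formula (12) locates the end of the linear gain at $\nu\beta N|h_s|\approx\sigma$. Rarely visited states and flat regions have small $|h_s|$, so they keep the full benefit of replay longest. Far beyond this point, doubling the speed requires four times as many replays per action, or a database four times smaller. Raising the truncation level helps very little, since $\sqrt{C_b}$ grows like $(2\ln b)^{1/4}$. Once $N>C_b\sigma\nu/(\beta|h_s|)$, the limiting speed falls below $\beta|h_s|$, the nominal speed of a single on-policy adjustment per action.

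Wawrzyński (2009) observed a sublinear gain without a ceiling in one task, and a ceiling in another. Propositions 6 and 7 show that both behaviors can arise even when sampling error is negligible. A ceiling therefore need not mean that the information in the data has been exhausted. We do not claim to have identified the cause in those experiments. They combine neural actors, learned critics and multistep estimators, and none of our propositions covers that combination.

## 6. Conclusions

We have determined how the speed of an Actor-Critic depends on the intensity of replay when the policy moves appreciably during the lifetime of its data. Two non-asymptotic bounds limit the speed to order $\sqrt{\nu\beta/N}$. For a lookup-table actor, equation (11) gives the whole transition from the linear gain to the square-root law, with its exact constant. With shared parameters, replay can also saturate or carry the policy past its optimum.

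The exact law is proved for scalar actions, one-step estimators and a fast critic, with the large-database limit taken before the small-noise limit. Its extension to multistep estimators and to critics of moderate speed remains open.

## References

Benveniste, A., Métivier, M., & Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Berlin: Springer.

Espeholt, L., et al. (2018). IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. In *Proceedings of the 35th International Conference on Machine Learning*.

Fedus, W., et al. (2020). Revisiting fundamentals of experience replay. In *Proceedings of the 37th International Conference on Machine Learning*.

Le Roux, N., et al. (2025). Tapered off-policy REINFORCE: Stable and efficient reinforcement learning for LLMs. arXiv:2503.14286.

Lin, Y., Wang, Y., & Zhou, E. (2025). Reusing historical trajectories in natural policy gradient via importance sampling: Convergence and convergence rate. *Operations Research*.

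Liu, R., & Zou, J. (2018). The effects of memory replay in reinforcement learning. In *56th Annual Allerton Conference on Communication, Control, and Computing*. arXiv:1710.06574.

Montenegro, A., et al. (2025). Reusing trajectories in policy gradients enables fast convergence. arXiv:2506.06178.

Rybkin, O., et al. (2025). Value-based deep RL scales predictably. arXiv:2502.04327.

Schmitt, S., Hessel, M., & Simonyan, K. (2020). Off-policy actor-critic with shared experience replay. In *Proceedings of the 37th International Conference on Machine Learning*. arXiv:1909.11583.

Silver, D., et al. (2014). Deterministic policy gradient algorithms. In *Proceedings of the 31st International Conference on Machine Learning*.

Smith, H. L. (1995). *Monotone Dynamical Systems*. Providence, RI: American Mathematical Society.

Wawrzyński, P. (2009). Real-time reinforcement learning by sequential Actor-Critics and experience replay. *Neural Networks*, *22*(10), 1484–1497.

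Zheng, H., Xie, W., Feng, M. B., & Choy, K. (2026). Variance reduction based experience replay for policy optimization. arXiv:2602.05379.
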